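# The almost sure oracle property of smooth-threshold generalized estimating equations under the minimal design condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth-threshold generalized estimating equations (SGEE) for marginal models with a fixed number of bounded nonrandom covariates, bounded cluster sizes, and smooth link and variance functions. The only information requirement is that the smallest eigenvalue of the Gram matrix diverges, at any rate, and this requirement is necessary. Under bounded second moments, the GEE estimator is strongly consistent and a suitably tuned SGEE eventually selects the true model with probability one. The working correlation may be any data-dependent member of a compact, well-conditioned parametric family. With slightly more than two moments, nondegenerate covariances and a correlation estimate that stabilizes, we obtain oracle asymptotic normality and an exact law of the iterated logarithm for every contrast. The latter gives data-driven thresholds with critical constant 2. For independent responses from a canonical exponential family, no strongly consistent selector improves this constant. The main tool is a Hardy-type inequality for hat matrices.

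*Keywords:* Generalized estimating equations; Law of the iterated logarithm; Longitudinal data; Oracle property; Strong consistency

## 1. Introduction

Marginal generalized linear models describe repeated binary, count or continuous responses without specifying their joint law. They are usually fitted by the generalized estimating equations (GEE) of Liang and Zeger (1986). Let $Y_i=(y_{i1},\dots,y_{im_i})^\top$, $i=1,2,\dots$, be the responses of independent subjects, and let $X_i=(x_{i1},\dots,x_{im_i})^\top$ be nonrandom $m_i\times p$ covariate matrices. The model is

$$E(y_{it})=g(x_{it}^\top\beta_0),\tag{1.1}$$

with $g$ known. Write $F_n=\sum_{i\le n}X_i^\top X_i$, and let $\underline\lambda_n$ and $\bar\lambda_n$ be its smallest and largest eigenvalues.

Li, Lian, Feng and Zhu (2013) combined GEE with the smooth-threshold equations of Ueki (2009). They proved that the resulting SGEE has the oracle property of Fan and Li (2001), given $\sqrt n$-consistent initial, correlation and scale estimators. Related work treats single-index models (Lai, Wang and Lian, 2012) and growing dimension (Wang, Zhou and Qu, 2012; Fu, Li and Wang, 2020; Gauss and Nagler, 2024). Zhou and Zhang (2026) allow a cross-fitted covariance estimate that converges without a rate. These results hold in probability. They do not say whether the selected model stops changing as subjects accrue.

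For least squares, the almost sure theory is complete: Lai, Robbins and Wei (1979) proved strong consistency under $\underline\lambda_n\to\infty$ alone. Chen, Hu and Ying (1999) gave the analogue, with bounded covariates, for the unweighted equation $\sum_i x_i\{y_i-g(x_i^\top\beta)\}=0$. A GEE has weights that depend on $\beta$ and on an estimated correlation, and it need not be a gradient or monotone. For general links and for GEE, the strong consistency theorems known to us require $\underline\lambda_n$ to dominate an unbounded function of $n$ or $\bar\lambda_n$ (Fahrmeir and Kaufmann, 1985; Xie and Yang, 2003; Balan and Schiopu-Kratina, 2005; Yin, Zhao and Wei, 2006). Weak consistency and normality are available under milder design conditions (Xie and Yang, 2003).

The connection between strong selection consistency and the law of the iterated logarithm (LIL) is due to Hannan and Quinn (1979). Lai and Wei (1982a) proved an LIL for least squares under a negligibility condition on the weights. Qian and Wu (2006) treated binomial regression with information of order $n$.

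In this paper $p$ is fixed and the covariates and cluster sizes are bounded. We strengthen the theorems of Li et al. (2013) in three ways which, to our knowledge, are also new relative to the work above.

First, $\underline\lambda_n\to\infty$ and bounded second moments suffice for strong consistency of the GEE estimator and of SGEE selection. The correlation estimate must stay in a compact well-conditioned family, but it need not converge.

Second, with more than two moments and nondegenerate covariances, every contrast obeys an LIL upper bound at its own information scale. The bound is exact when the correlation estimate stabilizes almost surely, and it then determines the critical SGEE threshold.

Third, for independent canonical responses, neither the design condition nor the threshold constant can be improved by any other method.

Section 2 defines the estimator and Section 3 states the results. Section 4 discusses implementation, Section 5 gives two examples, and Section 6 concludes. Proofs are in the Appendix.

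## 2. Methodology

Let $\mathcal A_0=\{j:\beta_{0j}\ne0\}$. Let $\mu_i(\beta)$ have entries $g(x_{it}^\top\beta)$, and put $\epsilon_i=Y_i-\mu_i(\beta_0)$ and $\Sigma_i=\mathrm{Cov}(Y_i)$. Given a working variance function $\nu$ and working correlation matrices $R_i(\alpha)$, $\alpha\in\Theta$, define

$$A_i=\mathrm{diag}\{\nu(g(x_{it}^\top\beta))\},\qquad B_i=\mathrm{diag}\{g'(x_{it}^\top\beta)\},\qquad \Gamma_i=B_iA_i^{-1/2}R_i(\alpha)^{-1}A_i^{-1/2}.$$

The estimating function is

$$U_n(\beta,\alpha)=\sum_{i\le n}X_i^\top\Gamma_i(\beta,\alpha)\{Y_i-\mu_i(\beta)\}.\tag{2.1}$$

A scale parameter does not affect its roots and is omitted. Neither $\nu$ nor $R_i$ has to be correct. The nuisance estimator $\hat\alpha_n(\cdot)$ is any data-dependent continuous map from $\mathbb R^p$ to $\Theta$.

Since a GEE may have several roots, we specify one. Let $\tilde\beta_n$ solve

$$\sum_{i\le n}X_i^\top\{Y_i-\mu_i(\beta)\}=0.\tag{2.2}$$

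When $g'>0$ and $F_n$ is nonsingular, this is the stationarity condition of a strictly convex problem, so it has at most one root. The initial estimator $\hat\beta^{(0)}_n$ is the root of $U_n(\beta,\hat\alpha_n(\beta))=0$ nearest to $\tilde\beta_n$.

For $\gamma>0$ and possibly random thresholds $\tau_{nj}>0$, put

$$\hat\delta_j=\min\{1,(\tau_{nj}/|\hat\beta^{(0)}_{nj}|)^{1+\gamma}\},\qquad \hat\Delta=\mathrm{diag}(\hat\delta_j),\qquad \mathcal A_n=\{j:\hat\delta_j<1\}.$$

The SGEE estimator $\hat\beta_n$ is the solution of

$$(I-\hat\Delta)U_n(\beta,\hat\alpha_n(\beta))-\hat\Delta\beta=0\tag{2.3}$$

nearest to $\hat\beta_n^{(0)}$. It vanishes outside $\mathcal A_n$. Ties are broken lexicographically, and an estimator is set to zero if its equation has no solution. Up to the scale factor and the sign convention for $U_n$, the equation of Li et al. (2013) is the case $\tau_{nj}=\lambda^{1/(1+\gamma)}$.

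The sandwich covariance is

$$\Phi_n(\alpha)=H_n^{-1}M_nH_n^{-1},\qquad H_n=\sum_{i\le n}X_i^\top\Gamma_iB_iX_i,\qquad M_n=\sum_{i\le n}X_i^\top\Gamma_i\Sigma_i\Gamma_i^\top X_i,\tag{2.4}$$

evaluated at $(\beta_0,\alpha)$. Its estimate $\hat\Phi_n$ is evaluated at $\hat\theta_n=(\hat\beta_n^{(0)},\hat\alpha_n(\hat\beta_n^{(0)}))$, with residual outer products in place of $\Sigma_i$. The oracle covariance $\Phi_n^{\mathcal A_0}(\alpha)$ is (2.4) computed from the columns in $\mathcal A_0$.

For $u\ne0$, define

$$v_n(u)=u^\top F_n^{-1}u,\qquad \ell_n(u)=\log\log\{e^e+1/v_n(u)\},$$

and write $v_{nj}$ and $\ell_{nj}$ when $u$ is the $j$th coordinate vector. We propose the thresholds

$$\tau_{nj}^2=c\,\hat\Phi_{n,jj}\,\ell_{nj}.\tag{2.5}$$

## 3. Asymptotic properties

We use the following conditions.

**(C1)** The dimension $p$ is fixed, $m_i\le m$, and $\sup_{i,t}\|x_{it}\|<\infty$. The functions $g'$ and $\nu\circ g$ are positive and locally Lipschitz on $\mathbb R$. The set $\Theta$ is a compact subset of a Euclidean space. Uniformly in $i$, the symmetric matrices $R_i(\alpha)$ are Lipschitz in $\alpha$ and have eigenvalues bounded away from zero and infinity on $\Theta$.

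**(C2)** $\underline\lambda_n\to\infty$.

**(C3)** $\sup_iE\|\epsilon_i\|^2<\infty$.

**(C4)** $\sup_iE\|\epsilon_i\|^q<\infty$ for some $q>2$, and $\inf_i\lambda_{\min}(\Sigma_i)>0$.

**(C5)** There are nonrandom $\alpha_n\in\Theta$ such that $\hat\alpha_n(\beta_n)-\alpha_n\to0$ in probability for every random sequence with $\beta_n\to\beta_0$ almost surely (a.s.).

**(C5′)** Condition (C5) holds with a.s. convergence in place of convergence in probability.

The last two conditions involve no rate, and $\alpha_n$ need not converge. Under (C1) and (C4), the strong law of large numbers gives (C5′) whenever $\hat\alpha_n$ is a fixed continuous function of sample averages of pairwise products of Pearson residuals.

**Theorem 1 (Strong consistency).** *Assume (C1)–(C3). With probability one, $\tilde\beta_n$ and $\hat\beta_n^{(0)}$ solve their equations for all large $n$ and converge to $\beta_0$. For every $u\ne0$ and $\eta>0$,*

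$$u^\top(\hat\beta_n^{(0)}-\beta_0)=O_P\{v_n(u)^{1/2}\},\qquad u^\top(\hat\beta_n^{(0)}-\beta_0)=o\big[\{v_n(u)|\log v_n(u)|^{1+\eta}\}^{1/2}\big]\quad a.s.$$

This is the rate that Lai, Robbins and Wei (1979) obtained for least squares.

**Theorem 2 (Law of the iterated logarithm).** *Assume (C1), (C2) and (C4). For every $u\neq0$,*

$$\limsup_{n\to\infty}\frac{|u^\top(\hat\beta_n^{(0)}-\beta_0)|}{\{2\,u^\top\hat\Phi_nu\;\ell_n(u)\}^{1/2}}\le1\quad a.s.$$

*Under (C5′), equality holds a.s.*

The upper bound remains valid even if $\hat\alpha_n$ is chosen after seeing the data so as to make the ratio large.

**Theorem 3 (Oracle property).** *Assume (C1)–(C3), and let $\tau_{nj}\to0$ a.s. for each $j$. Under (C4), the thresholds (2.5) have this property.*

*(i) We have $P(\mathcal A_n=\mathcal A_0\text{ for all large }n)=1$ in either of the following cases:*

- *(a) for some $\eta>0$, $\tau_{nj}^2\ge v_{nj}|\log v_{nj}|^{1+\eta}$ for all $j$ and all large $n$;*
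- *(b) condition (C4) holds and the thresholds are (2.5) with $c>2$.*

*In both cases, with probability one, $\hat\beta_n$ solves (2.3) for all large $n$ and converges to $\beta_0$.*

*(ii) Suppose that (C4) and (C5) hold, and that $\tau_{nj}^2/v_{nj}\to\infty$ in probability for each $j$, as in (a) and (b). Then $P(\mathcal A_n=\mathcal A_0)\to1$ and*

$$\{\Phi_n^{\mathcal A_0}(\alpha_n)\}^{-1/2}(\hat\beta_{n,\mathcal A_0}-\beta_{0,\mathcal A_0})\xrightarrow{d}N(0,I).$$

*(iii) Suppose that (C4) and (C5′) hold and that the thresholds are (2.5) with $0<c<2$. Then, with probability one, every $j\notin\mathcal A_0$ is selected infinitely often.*

If $\underline\lambda_n\asymp n$ and $\tau_{nj}=\lambda^{1/(1+\gamma)}$, part (ii) yields the conclusions of Theorems 1 and 2 of Li et al. (2013). It requires $n^{(1+\gamma)/2}\lambda\to\infty$ as they do, but only $\lambda\to0$ in place of $n^{1/2}\lambda\to0$.

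The next result concerns all selectors. A selector is a sequence of subsets $\mathcal S_n$ of $\{1,\dots,p\}$, with $\mathcal S_n$ computed from the first $n$ subjects.

**Theorem 4 (Optimality).** *Let the covariates and cluster sizes be bounded. Let all $y_{it}$ be independent, with densities $\exp\{y\,x_{it}^\top\beta-\psi(x_{it}^\top\beta)\}$ relative to a fixed nondegenerate measure, where $\psi$ is finite on $\mathbb R$.*

*(i) If (C2) fails, no selector is consistent at every $\beta$, even in probability.*

*For the remaining parts, assume (C2) and $\beta_{0j}=0$. Let $\sigma_n^2$ be the $(j,j)$ entry of the inverse Fisher information at $\beta_0$.*

*(ii) Suppose that $P_{\beta_0}(j\in\mathcal S_n\text{ infinitely often})=0$, and let $0<c<2$. Along some subsequence there are $\beta_n\to\beta_0$ such that $\beta_{nj}^2=c\,\sigma_n^2\ell_{nj}$ and $P_{\beta_n}(j\in\mathcal S_n)\to0$.*

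*(iii) Use working independence, $\nu\circ g=\psi''$, and (2.5) with $c>2$. If $c'>c$, $\beta_n\to\beta_0$ and $\beta_{nj}^2\ge c'\sigma_n^2\ell_{nj}$, then $P_{\beta_n}(j\in\mathcal A_n)\to1$.*

The theorem covers normal, logistic and Poisson regression. Part (ii) is a regression counterpart of the iterated logarithm bound of Farrell (1964) for sequential tests.

## 4. Issues in practical implementation

### 4.1. Tuning parameter selection

Rule (2.5) keeps variable $j$ when its squared robust Wald statistic exceeds $c\,\ell_{nj}$. Under (C1), (C2) and (C4), any fixed $c>2$ and $\gamma>0$ give strong consistency, so no search over tuning parameters is needed.

It matters that $\ell_{nj}$ is computed from the information on coefficient $j$. If it is replaced by $\log n$ or $\log\log n$, the threshold diverges whenever that information grows slowly enough, and a real effect is eventually deleted.

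### 4.2. Algorithm

*Step 1.* Solve the convex problem (2.2).

*Step 2.* Find the GEE root nearest to $\tilde\beta_n$ and compute $\hat\Phi_n$.

*Step 3.* Compute the thresholds (2.5), $\hat\Delta$ and $\mathcal A_n$.

*Step 4.* Solve (2.3) on $\mathcal A_n$, taking the solution nearest to $\hat\beta^{(0)}_n$.

The proofs apply to any choice of roots that eventually stay in a sufficiently small fixed ball about $\beta_0$. We make no claim about the convergence of a particular numerical solver.

## 5. Examples

The two examples are analytic. Both assume (C1), (C4), (C5′) and equal cluster sizes.

**Example 1 (Rare exposure).** Let $x_{it}=(1,z_i)^\top$ with $z_i\in\{0,1\}$. Suppose that $k_n\le n/2$ of the first $n$ subjects are exposed, with $k_n\to\infty$. Then $v_{n2}\asymp1/k_n$. The error in the exposure coefficient has exact upper order $(\log\log k_n/k_n)^{1/2}$, and (2.5) with $c>2$ eventually selects the true model. This holds even if $k_n=o(\log\log n)$.

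**Example 2 (Near collinearity).** Let $x_{it}=(1,\,1+(-1)^ii^{-1/2})^\top$. Then $v_{n1}\asymp v_{n2}\asymp1/\log n$, while $v_n(u)\asymp1/n$ for $u=(1,1)^\top$. Each coordinate of $\hat\beta_n^{(0)}-\beta_0$ has exact upper order $(\log\log\log n/\log n)^{1/2}$. Their sum keeps the order $(\log\log n/n)^{1/2}$, even for a nonlinear link.

## 6. Concluding remarks

Within the setting of (C1), the design condition that governs least squares also governs GEE estimation and SGEE selection. Our results do not cover growing $p$, unbounded covariates, or covariates that respond to past outcomes. They therefore do not subsume the high-dimensional results cited in Section 1. As with every oracle property, the limit law in Theorem 3 is pointwise in $\beta_0$.

## Appendix. Proof of the theorems

We write $\|\cdot\|$ for Euclidean and operator norms, and $|A|$ for the entrywise absolute value of a matrix. The constant $C$ may change from line to line. Fix $n_0$ with $F_{n_0}$ nonsingular, and put

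$$h_{in}=\mathrm{tr}(X_iF_n^{-1}X_i^\top),\qquad h_i=h_{i,\max(i,n_0)}.$$

Under (C4) we may assume $q\le3$.

### A.1. Deterministic inequalities

The first lemma bounds all successive hat matrices entrywise by one bounded operator. For a single constant regressor it is a form of Hardy's inequality. Induction on the number of regressors through recursive residuals goes back to Lai, Robbins and Wei (1979) and Chen, Lai and Wei (1981). Here we use it to control absolute values.

**Lemma 1.** *Let $x_1,\dots,x_N\in\mathbb R^p$. Let $P_n$ be the orthogonal projection of $\mathbb R^N$ onto $\{(x_i^\top w\,1_{i\le n})_{i\le N}:w\in\mathbb R^p\}$. There is a matrix $K$ with $\|K\|\le1+9^p$ such that $|P_n|\le K$ entrywise for all $n\le N$.*

**Proof.** Let $\mathcal V_n$ be the space of vectors $a$ supported on $\{1,\dots,n\}$ with $\sum_i a_ix_i=0$. We construct a matrix $\Psi$ with orthonormal columns and $\||\Psi|\|\le3^p$, such that each $\mathcal V_n$ is spanned by an initial segment of its columns.

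Let $p=1$ and $s_k=\sum_{i\le k}x_i^2$. For $k$ with $s_k=0$, take the coordinate vector $e_k$ as a column. Omit the first $k$ with $s_k>0$. For later $k$, take the Helmert vector

$$\Big(s_{k-1}e_k-x_k\sum_{i<k}x_ie_i\Big)\Big/\sqrt{s_{k-1}s_k}.$$

These columns are orthonormal and have the spanning property. Call the matrix $\Psi_1(x)$. Let $D$ retain only the $k$th entry of the column labelled $k$, so that $\|D\|\le1$. Then $|\Psi_1(x)|=2D-\Psi_1(|x|)$, which has norm at most 3.

Suppose that $\Psi'$ works for the first $p-1$ regressors, and let $z\in\mathbb R^N$ be the last regressor. Then $\mathcal V_n$ consists of the vectors $\Psi'y$ with $y$ supported on a certain initial segment and orthogonal to $\Psi'^\top z$. Hence $\Psi=\Psi'\Psi_1(\Psi'^\top z)$ works, because $|\Psi|\le|\Psi'|\,|\Psi_1(\Psi'^\top z)|$.

Finally, $P_n$ is the projection onto the first $n$ coordinates minus the projection onto $\mathcal V_n$. So we may take $K=I+|\Psi||\Psi|^\top$. □

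For $\kappa\ge1$ and $n\ge n_0$, let $\mathcal H_n$ be the set of matrices $H=\sum_{i\le n}X_i^\top W_iX_i$ such that $\|W_i\|\le\kappa$ and $w^\top Hw\ge\kappa^{-1}w^\top F_nw$ for all $w$. The $W_i$ are otherwise arbitrary and need not be symmetric. The set is closed under transposition. Define the symmetric array

$$\Lambda_{ij}=\sup\{\|X_iH^{-1}X_j^\top\|:H\in\mathcal H_n,\ n\ge\max(i,j,n_0)\}.$$

**Lemma 2.** *For any design with $m_i\le m$, bounded or not, the following hold with $C=C(p,m,\kappa)$.*

*(a) The operator norm of $\Lambda$ on $\ell^2$ is at most $C$.*

*(b) For $n'\ge n_0$, put $\bar a_i=\sup\{\|X_iH^{-1}u\|:H\in\mathcal H_n,\ n\ge\max(i,n')\}$. Then $\sum_i\bar a_i^2\le Cv_{n'}(u)$.*

*(c) $\sum_j\Lambda_{ij}^2\le Ch_i$.*

**Proof.** Fix a horizon $N$, and take $K$ from Lemma 1 for the rows of $X_1,\dots,X_N$. For $n_0\le n\le N$ and $H\in\mathcal H_n$, stack the first $n$ blocks into $X$ and put

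$$W=\mathrm{diag}(W_i),\qquad Q=XF_n^{-1/2},\qquad P=QQ^\top,\qquad T=Q^\top WQ.$$

Both $T$ and $T^{-1}$ have norm at most $\kappa$. By the Cayley–Hamilton theorem, $T^{-1}=\sum_{l=0}^{p-1}c_lT^l$ with $|c_l|\le C$. Therefore

$$XH^{-1}X^\top=QT^{-1}Q^\top=\sum_{l=0}^{p-1}c_l(PW)^lP.$$

Let $S$ be the incidence matrix of rows and subjects, so that $\|S\|^2\le m$. After padding with zeros, $|W|\le\kappa SS^\top$. It follows that, entrywise,

$$|XH^{-1}X^\top|\le K':=C\sum_{l=0}^{p-1}(KSS^\top)^lK.$$

The matrix $K'$ does not depend on $n$ or $H$, and $\|K'\|\le C$. The block norms $\|X_iH^{-1}X_j^\top\|$ are bounded by the entries of $S^\top K'S$. Letting $N\to\infty$ proves (a).

For (b), write $u=\sum_{j\le n'}X_j^\top d_j$ with $d_j=X_jF_{n'}^{-1}u$. Then $\sum_j\|d_j\|^2=v_{n'}(u)$ and $\bar a_i\le\sum_{j\le n'}\Lambda_{ij}\|d_j\|$, so (a) applies. For (c), apply (b) to each row of $X_i$ with $n'=\max(i,n_0)$. □

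**Lemma 3.** *Under (C1), $\sum_ih_i^r<\infty$ for every $r>1$.*

**Proof.** We apply the determinant argument of Lai and Wei (1982b) to subsets. Take any $n_0<i_1<\dots<i_k$, and put $G_l=F_{n_0}+\sum_{j\le l}X_{i_j}^\top X_{i_j}$. Since $G_l\preceq F_{i_l}$,

$$h_{i_l}\le\mathrm{tr}\{G_l^{-1}(G_l-G_{l-1})\}\le\log\det G_l-\log\det G_{l-1}.$$

These $k$ leverages thus sum to at most $p\log(1+Ck)$. So the $k$th largest of the $h_i$, $i>n_0$, is at most $p\log(1+Ck)/k$. □

Now assume (C1) and (C2), fix $u\ne0$, and abbreviate $v_n=v_n(u)$ and $\ell_n=\ell_n(u)$. We have $v_n\downarrow0$. Also $v_n/v_{n-1}\to1$, because $F_n\preceq(1+C/\underline\lambda_{n-1})F_{n-1}$. Hence, for $k$ at least some $k_0$, the level

$$\mathcal N_k=\{n\ge n_0:2^{-k-1}<v_n\le2^{-k}\}$$

is finite and nonempty, and $\ell_n=\log k+O(1)$ on it. For $k\ge k_0\ge1$, put $n_k=\min\mathcal N_k$ and

$$b_{ki}=2^{k/2}\sup\{\|X_iH^{-1}u\|:H\in\mathcal H_n,\ n\in\mathcal N_k,\ n\ge i\},$$

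where an empty supremum is zero. Put $L_k=\sum_ib_{ki}^q$ and $\omega_{kl}=\sum_ib_{ki}b_{li}$.

**Lemma 4.** *The matrices $(b_{ki})$ and $(\omega_{kl})$ are bounded on $\ell^2$, and $\sum_kL_k<\infty$ for every $q>2$.*

**Proof.** Enlarge the design by inserting the artificial one-row block $2^{k/2}u^\top$ just after subject $n_k$, for each $k\ge k_0$. The Cauchy–Schwarz inequality gives $uu^\top\preceq v_nF_n$. Moreover, $\sum_{k:n_k\le n}2^k\le2/v_n$. So the Gram matrix of the first $n$ subjects together with their inserted rows lies between $F_n$ and $3F_n$.

Giving the inserted rows weight zero shows that $\mathcal H_n$ is contained in the corresponding class of the enlarged design, with $3\kappa$ in place of $\kappa$. Thus $(b_{ki})$ is dominated entrywise by a submatrix of the enlarged array $\Lambda$. Lemma 2(a) gives the boundedness statements.

Enlarging the design cannot increase the leverage of a subject. Lemma 2(c) therefore gives $\sum_kb_{ki}^2\le Ch_i$. By Lemma 3, $\sum_kL_k\le C\sum_ih_i^{q/2}<\infty$. □

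### A.2. A maximal inequality and Theorem 1

Write $\theta=(\beta,\alpha)$ and define

$$\bar B_i(\beta)=\int_0^1B_i\{\beta_0+s(\beta-\beta_0)\}\,ds,\qquad \bar H_n(\theta)=\sum_{i\le n}X_i^\top\Gamma_i(\theta)\bar B_i(\beta)X_i.$$

At $\beta_0$, the matrices $\Gamma_i\bar B_i$ are positive definite uniformly in $i$ and $\alpha$. By (C1), there are $\kappa$ and a closed ball $\mathcal B$ of radius $\rho>0$ about $\beta_0$ such that $\bar H_n(\theta)\in\mathcal H_n$ for all $n\ge n_0$ and $\theta\in\mathcal B\times\Theta$. All suprema over $\theta$ refer to this set.

Since $\mu_i(\beta)-\mu_i(\beta_0)=\bar B_i(\beta)X_i(\beta-\beta_0)$, we have the exact identity

$$U_n(\theta)=\bar H_n(\theta)\{Z_n(\theta)-(\beta-\beta_0)\},\qquad Z_n(\theta)=\bar H_n(\theta)^{-1}\sum_{i\le n}X_i^\top\Gamma_i(\theta)\epsilon_i.\tag{A.1}$$

Here $u^\top Z_n(\theta)=\sum_ia_{ni}(\theta)^\top\epsilon_i$, with $a_{ni}(\theta)=\Gamma_i(\theta)^\top X_i\bar H_n(\theta)^{-\top}u\,1_{i\le n}$.

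The matrices $\Gamma_i(\theta)$ and $T_n(\theta)=F_n^{-1/2}\bar H_n(\theta)F_n^{-1/2}$, and their inverses, are uniformly bounded and uniformly Lipschitz. Consequently,

$$\sum_i\|a_{ni}(\theta)\|^2\asymp v_n,\qquad \sum_i\|a_{ni}(\theta)-a_{ni}(\theta')\|^2\le Cv_n\|\theta-\theta'\|^2.\tag{A.2}$$

**Lemma 5.** *Under (C1) and (C3), for every $n'\ge n_0$,*

$$E\sup_{n\ge n'}\sup_\theta|u^\top Z_n(\theta)|^2\le Cv_{n'}(u).$$

**Proof.** We follow the method of Pollard (1990, Section 7), with the envelope supplied by Lemma 2(b). By monotone convergence we may restrict to $n\le N$. By symmetrization, at the cost of a factor 4, we may multiply the $\epsilon_i$ by independent random signs. Condition on the $\epsilon_i$, and put $D^2=\sum_{i\le N}\bar a_i^2\|\epsilon_i\|^2$.

Fix $t\le m$, and set $x_{it}=0$ if $t>m_i$. Consider the functions $i\mapsto x_{it}^\top w\,1_{i\le n}$, indexed by $w\in\mathbb R^p$ and $n$. Their subgraphs are

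$$\{(i,y):i\le n,\ y<x_{it}^\top w\}\cup\{(i,y):i>n,\ y<0\},$$

so they form a VC-subgraph class whose index is bounded in terms of $p$. The subclass with $w=\bar H_n(\theta)^{-\top}u$ and $n\ge n'$ has envelope $\bar a_i$.

Apply Theorem 2.6.7 of van der Vaart and Wellner (1996) to the measure with mass $\|\epsilon_i\|^2$ at $i$. It shows that, for $0<\eta<1$, this subclass is covered by $(C/\eta)^C$ balls of $L^2$ radius $\eta D$.

Combine these covers for $t\le m$ with an $\eta$-net of $\mathcal B\times\Theta$. Since $\Gamma_i$ is bounded and Lipschitz, the vectors $(a_{ni}(\theta)^\top\epsilon_i)_{i\le N}$ are covered by $(C/\eta)^C$ Euclidean balls of radius $C\eta D$. They all have norm at most $CD$. Dudley's entropy bound for Rademacher sums now bounds the conditional second moment of the supremum by $CD^2$. Finally, $ED^2\le Cv_{n'}(u)$ by Lemma 2(b). □

**Proof of Theorem 1.** The variable $\sup_{n\ge n'}\sup_\theta\|Z_n(\theta)\|$ decreases in $n'$. By Lemma 5 its second moment is at most $C\,\mathrm{tr}F_{n'}^{-1}\to0$, so it tends to zero a.s. The same argument applies to (2.2), with $\Gamma_i=I$, and we may use the same ball $\mathcal B$ for both equations.

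Suppose that $\sup_\theta\|Z_n(\theta)\|\le\rho/3$ for both equations. The continuous map $\beta\mapsto\beta_0+Z_n(\beta,\hat\alpha_n(\beta))$ then sends $\mathcal B$ into itself. By Brouwer's theorem and (A.1), the GEE has a root within $\rho/3$ of $\beta_0$. Likewise $\|\tilde\beta_n-\beta_0\|\le\rho/3$. The root nearest to $\tilde\beta_n$ therefore lies in $\mathcal B$, and (A.1) gives

$$\hat\beta_n^{(0)}-\beta_0=Z_n(\hat\theta_n).\tag{A.3}$$

The corresponding identity holds for $\tilde\beta_n$. This proves existence and strong consistency, and Lemma 5 gives the $O_P$ bound. Lemma 5 also gives

$$E\sum_{k\ge k_0}2^kk^{-1-\eta}\sup_{n\in\mathcal N_k}\sup_\theta|u^\top Z_n(\theta)|^2<\infty.$$

The summands thus tend to zero a.s., which is the stated rate. □

### A.3. The sandwich estimator and Theorem 2

**Lemma 6.** *Under (C1), (C2) and (C4),*

$$F_n^{1/2}\{\hat\Phi_n-\Phi_n(\hat\alpha_n(\hat\beta_n^{(0)}))\}F_n^{1/2}\to0\quad a.s.$$

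**Proof.** Put $r=q/2$, and let $\|A\|_n$ be the Frobenius norm of $F_n^{-1/2}AF_n^{-1/2}$. This Hilbert norm is nonincreasing in $n$. Let $S_n=\sum_{i\le n}X_i^\top\Xi_iX_i$, where the $\Xi_i$ are independent and centered, with bounded $r$th moments. The $i$th term has $\|\cdot\|_n$-norm at most $h_{in}\|\Xi_i\|$.

In a Hilbert space, $E\|x+\xi\|^r\le\|x\|^r+CE\|\xi\|^r$ for centered $\xi$ and $1<r\le2$. Since $\sum_{i\le n}h_{in}=p$ and $h_{in}\le C/\underline\lambda_n$, this yields

$$E\|S_n\|_n^r\le C\sum_{i\le n}h_{in}^r\le C\underline\lambda_n^{1-r}\to0.\tag{A.4}$$

The same inequality and Lemma 3 show that $\|S_n\|_n^r+C\sum_{i>n}h_i^r$, $n\ge n_0$, is a nonnegative supermartingale. It converges a.s., and by (A.4) its limit is zero.

First take $\Xi_i=(\|\epsilon_i\|^2-E\|\epsilon_i\|^2)I$. This gives $\sum_{i\le n}h_{in}(1+\|\epsilon_i\|^2)=O(1)$ a.s. Hence the empirical version of $M_n$ is Lipschitz in $\theta$ for the norm $\|\cdot\|_n$, with an a.s. bounded constant. The same is true of $H_n$, and of $M_n$ as a function of $\alpha$.

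Next take $\Xi_i=\Gamma_i(\epsilon_i\epsilon_i^\top-\Sigma_i)\Gamma_i^\top$ at $(\beta_0,\alpha)$, for $\alpha$ in a countable dense subset of $\Theta$. The Lipschitz bounds make the resulting convergence uniform in $\alpha$. With Theorem 1, they also allow us to replace $\beta_0$ by $\hat\beta_n^{(0)}$. The claim follows because $F_n^{-1/2}H_nF_n^{-1/2}$ has a bounded inverse. □

We use the following case of the Fuk–Nagaev inequality of Einmahl and Li (2008). Let $S=\sum_i\xi_i$ be a finite sum of independent centered random continuous functions on a compact metric space, with $\sup_t\mathrm{Var}\,S(t)\le\sigma^2$. For $q>2$ and $\eta,x>0$,

$$P(\|S\|_\infty\ge2E\|S\|_\infty+x)\le\exp\Big\{-\frac{x^2}{(2+\eta)\sigma^2}\Big\}+\frac{C_{q,\eta}}{x^q}\sum_iE\|\xi_i\|_\infty^q.\tag{A.5}$$

**Proof of Theorem 2.** Let $s_n^2(\theta)=\mathrm{Var}\{u^\top Z_n(\theta)\}$ for fixed $\theta$, and put $\zeta_n(\theta)=u^\top Z_n(\theta)/s_n(\theta)$. By (A.2) and (C4), $s_n^2(\theta)\asymp v_n$ and $s_n/v_n^{1/2}$ is uniformly Lipschitz. Since $s_n^2(\beta_0,\alpha)=u^\top\Phi_n(\alpha)u$, Lemma 6 gives $u^\top\hat\Phi_nu/s_n^2(\hat\theta_n)\to1$ a.s. By (A.3), it remains to study $\zeta_n(\hat\theta_n)$.

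*Upper bound.* Regard $\zeta_n(\theta)$ as a function on $\mathcal N_k\times\mathcal B\times\Theta$. Its variance is 1, and its expected sup norm is at most $C$ by Lemma 5. Its $i$th summand has sup norm at most $Cb_{ki}\|\epsilon_i\|$.

Apply (A.5) with $x^2=(2+2\eta)\log k$. The resulting probabilities are summable in $k$ by Lemma 4. The Borel–Cantelli lemma, followed by $\eta\downarrow0$, gives

$$\limsup_n\,\sup_\theta|\zeta_n(\theta)|/(2\ell_n)^{1/2}\le1\quad a.s.$$

*Reduction of the lower bound.* Put $\theta_n=(\beta_0,\alpha_n)$ and $\chi_k=\zeta_{n_k}(\theta_{n_k})$. On the set $\|\theta-\theta_{n_k}\|\le\eta$, the process $\zeta_{n_k}(\theta)-\chi_k$ has variance at most $C\eta^2$, by (A.2). The preceding argument shows that its sup norm is eventually at most $C\eta\sqrt{\log k}$ a.s. By (C5′), $\hat\theta_n-\theta_n\to0$ a.s. It therefore suffices to show that $\limsup_k\chi_k/\sqrt{2\log k}\ge1$ a.s.

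*Extraction of independent sums.* The variables $\chi_k$ may put substantial weight on the same subjects, so we first separate them. Let $J$ be large and $d=\lceil J/\log J\rceil$. Lemma 4 gives $\sum_{J\le k,l<2J}\omega_{kl}\le CJ$. Averaging over subsets of size $d$ yields a set $\mathcal K\subset[J,2J)$ of that size with

$$\sum_{k,l\in\mathcal K,\ k\ne l}\omega_{kl}\le Cd^2/J.$$

Assign each subject $i$ to one level $k\in\mathcal K$ that maximizes $b_{ki}$. Write $\chi_k=\chi_k'+\chi_k''$, where $\chi_k'$ collects the terms of the subjects assigned to $k$. The $\chi_k'$ are independent. If $i$ is assigned to $l\ne k$, then $b_{ki}^2\le b_{ki}b_{li}$, and so

$$\mathrm{Var}\,\chi_k''\le C\sum_{l\in\mathcal K\setminus\{k\}}\omega_{kl}.$$

This is at most $C/\log J$ on a subset $\mathcal K'$ containing at least half of $\mathcal K$.

Fix $0<\eta<1/2$. By (A.5) and Lemma 4,

$$P\Big(\max_{k\in\mathcal K'}|\chi_k''|>\eta\sqrt{2\log J}\Big)\le Je^{-\eta^2(\log J)^2/C}+C\sum_{k\ge J}L_k\to0.$$

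For $k\in\mathcal K'$ we have $\mathrm{Var}\,\chi_k'=1-O(1/\log J)$. The Berry–Esseen inequality with $q$th moments gives, uniformly in such $k$,

$$P\{\chi_k'>(1-\eta)\sqrt{2\log J}\}\ge J^{-(1-\eta)^2+o(1)}-CL_k.$$

The sum of these probabilities over $\mathcal K'$ tends to infinity. By independence, at least one of the events occurs with probability tending to one. Hence

$$P\Big\{\max_{J\le k<2J}\chi_k>(1-2\eta)\sqrt{2\log J}\Big\}\to1.$$

Events whose probabilities tend to one occur infinitely often a.s. Letting $\eta\downarrow0$ completes the proof. □

### A.4. Proof of Theorem 3

Recall that $j\in\mathcal A_n$ exactly when $|\hat\beta_{nj}^{(0)}|>\tau_{nj}$. Under (C4), Lemma 6 shows that (2.5) satisfies $\tau_{nj}^2\asymp v_{nj}\ell_{nj}\to0$ a.s.

Theorem 1 and $\tau_{nj}\to0$ imply that every $j\in\mathcal A_0$ is eventually selected. For $j\notin\mathcal A_0$, the selection claims in (i)(a) and (ii) follow from the two rates in Theorem 1. Those in (i)(b) and (iii) follow from the two parts of Theorem 2.

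It remains to study the estimator when $\mathcal A_0\ne\emptyset$. The submodel with columns $\mathcal A_0$ inherits the assumptions, and from now on all notation refers to it. When $\mathcal A_n=\mathcal A_0$, equation (2.3) becomes

$$U_n(\beta,\hat\alpha_n(\beta))=\hat G_n\beta,\qquad \hat G_n=\mathrm{diag}\{\hat\delta_j/(1-\hat\delta_j):j\in\mathcal A_0\}.\tag{A.6}$$

With probability one, $\hat G_n$ is defined for all large $n$ and tends to zero. By (A.1), equation (A.6) is equivalent on $\mathcal B$ to

$$\beta-\beta_0=Z_n(\theta)-\bar H_n(\theta)^{-1}\hat G_n\beta,\qquad\theta=(\beta,\hat\alpha_n(\beta)).$$

Eventually $\|F_n^{1/2}\bar H_n(\theta)^{-1}\hat G_n\beta\|\le C\underline\lambda_n^{-1/2}$ uniformly in $\theta$. Brouwer's theorem again gives solutions that converge to $\beta_0$ a.s. The solution $\check\beta_n$ nearest to the initial estimator then converges as well, and it equals $\hat\beta_{n,\mathcal A_0}$ whenever $\mathcal A_n=\mathcal A_0$. This completes (i).

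For (ii), put $\xi_n(\theta)=F_n^{-1/2}\sum_{i\le n}X_i^\top\Gamma_i(\theta)\epsilon_i$, so that $F_n^{1/2}Z_n=T_n^{-1}\xi_n$. The $i$th summand of $\xi_n$ is Lipschitz in $\theta$ with constant $Ch_{in}^{1/2}\|\epsilon_i\|$. With $\theta_n=(\beta_0,\alpha_n)$, symmetrization and Dudley's bound give

$$E\sup_{\|\theta-\theta_n\|\le\eta}\|\xi_n(\theta)-\xi_n(\theta_n)\|\le C\eta.$$

By (C5) and the Lipschitz property of $T_n^{-1}$,

$$F_n^{1/2}(\check\beta_n-\beta_0)=T_n(\theta_n)^{-1}\xi_n(\theta_n)+o_P(1).$$

The leading term is a sum of independent centered vectors. Its covariance is $F_n^{1/2}\Phi_n^{\mathcal A_0}(\alpha_n)F_n^{1/2}$, whose eigenvalues are bounded away from zero and infinity. Its Lyapunov sum is at most $C\sum_{i\le n}h_{in}^{q/2}\le C\underline\lambda_n^{1-q/2}\to0$. The central limit theorem proves (ii). □

### A.5. Proof of Theorem 4

*Part (i).* If (C2) fails, then $\underline\lambda_n$ is bounded. Let $w$ be a limit point of the corresponding unit eigenvectors. Monotonicity of $F_n$ gives $\sup_nw^\top F_nw<\infty$. The likelihood ratio of $\beta=w$ to $\beta=0$ has second moment

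$$\exp\sum_{i\le n,\,t}\{\psi(2x_{it}^\top w)-2\psi(x_{it}^\top w)+\psi(0)\}\le\exp(Cw^\top F_nw)\le C$$

under $P_0$. Thus $P_w(\mathcal S_n\ne\emptyset)\le CP_0(\mathcal S_n\ne\emptyset)^{1/2}$, which rules out consistency at both points.

*Part (ii).* Take $u=e_j$ and $q=3$ in Lemma 4. Choose $\kappa$ so that the Fisher information $\mathcal I_n$ at $\beta_0$ belongs to $\mathcal H_n$. Define

$$t_k^2=c\,\ell_{n_k},\qquad \beta^k=\beta_0+t_k\mathcal I_{n_k}^{-1}u/\sigma_{n_k},\qquad d_{k,it}=x_{it}^\top(\beta^k-\beta_0)1_{i\le n_k}.$$

Then $\beta_j^k=t_k\sigma_{n_k}$, $|d_{k,it}|\le Ct_kb_{ki}$, and $\sum_{i,t}\psi''(x_{it}^\top\beta_0)d_{k,it}^2=t_k^2$.

At least half of the levels $k\in[J,2J)$ have $L_k\le C/J$. For these levels,

$$\max_{i,t}|d_{k,it}|\le CJ^{-1/3}\sqrt{\log J}\to0.$$

Since $F_{n_0}$ is nonsingular, $\beta^k\to\beta_0$ uniformly over them.

Each row of $(\omega_{kl})$ has bounded Euclidean norm, so it has at most $C(\log J)^2$ entries above $1/\log J$. We can therefore choose greedily a set $\mathcal K$ of $d\ge J/\{C(\log J)^2\}$ of these levels, with $\omega_{kl}\le1/\log J$ for distinct $k,l\in\mathcal K$.

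Let $\mathcal L_k$ be the likelihood ratio of $\beta^k$ to $\beta_0$ for the first $n_k$ subjects. Taylor expansion of $\psi$ gives, under $P_{\beta_0}$ and for distinct $k,l\in\mathcal K$,

$$E\mathcal L_k\mathcal L_l\le\exp\Big(C\sum_{i,t}|d_{k,it}d_{l,it}|\Big)\le\exp(Ct_kt_l\omega_{kl})\le C,$$

$$E\mathcal L_k^{1+\eta}=\exp\{(1+o(1))\eta(1+\eta)t_k^2/2\}=J^{\eta(1+\eta)c/2+o(1)}.$$

Choose $0<\eta<1$ with $(1+\eta)c<2$. The last expression is then at most $d^\eta$ for large $J$. Put $\bar{\mathcal L}=d^{-1}\sum_{k\in\mathcal K}\mathcal L_k$. Subadditivity of $x^\eta$, and Jensen's inequality under the probability measure $\mathcal L_k\,dP_{\beta_0}$, give

$$E\bar{\mathcal L}^{1+\eta}=\frac1d\sum_kE(\mathcal L_k\bar{\mathcal L}^\eta)\le\frac1d\sum_k\Big\{d^{-\eta}E\mathcal L_k^{1+\eta}+\Big(\frac1d\sum_{l\ne k}E\mathcal L_k\mathcal L_l\Big)^\eta\Big\}\le C.$$

Let $\mathcal E_J$ be the event that $j\in\mathcal S_n$ for some $n\ge n_J$. By assumption, $P_{\beta_0}(\mathcal E_J)\to0$. Hölder's inequality yields

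$$\min_{k\in\mathcal K}P_{\beta^k}(j\in\mathcal S_{n_k})\le E(\bar{\mathcal L}1_{\mathcal E_J})\le CP_{\beta_0}(\mathcal E_J)^{\eta/(1+\eta)}\to0.$$

Taking a minimizing level for each large dyadic $J$ gives the required subsequence.

*Part (iii).* The radius $\rho$ and the constants in Lemma 5 and (A.4) are uniform over true parameters in a bounded set. Hence, under $P_{\beta_n}$, identity (A.3) holds with $\beta_n$ in place of $\beta_0$ with probability tending to one. It gives $\hat\beta_{nj}^{(0)}-\beta_{nj}=O_P(\sigma_n)$.

Under $P_{\beta_n}$ the sandwich covariance is the inverse Fisher information at $\beta_n$, whose $(j,j)$ entry is $(1+o(1))\sigma_n^2$. The proof of Lemma 6, using only (A.4) for the random sums, shows that $\hat\Phi_{n,jj}/\sigma_n^2\to1$ in probability. Since $c'>c$ and $\ell_{nj}\to\infty$, we conclude that $P_{\beta_n}(|\hat\beta_{nj}^{(0)}|>\tau_{nj})\to1$. □
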